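# Context-Free Guards Define New Regular Properties of Finite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended CTL guards the until and release operators with formal languages in order to express non-regular properties. We ask whether non-regular guards also yield additional *regular* properties. On finite transition systems they do. We give a formula with a single non-regular guard, a context-free language on the release operator, which on finite systems is equivalent to a formula of the modal μ-calculus but to no formula with regular guards. The property stays out of reach even with arbitrary guards on until and deterministic context-free guards on release. In particular, CTL[CFL] is strictly more expressive than CTL[DCFL]. A variant of the construction shows that CTL[CFL] cannot be embedded into ΔPDL$^?$[CFL].

We also prove elimination theorems for two fragments. They imply that a single non-regular operator with regular arguments can separate two regular properties better than CTL[REG] only if it is a release operator, its guard is not deterministic context-free, and the separation is required on finite systems rather than on all systems.

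## 1 Introduction

Extended Computation Tree Logic, due to Axelsson, Hague, Kreutzer, Lange and Latte [3], attaches a language of action sequences to each temporal operator of CTL. We call this language a *guard*. With regular guards one obtains a fragment CTL[REG] of the modal μ-calculus $\mathcal L_\mu$. With context-free guards one can state non-regular properties, for instance of unbounded buffers.

CTL[REG] is a small fragment of $\mathcal L_\mu$, so stronger guards could also be useful inside the regular properties. The known evidence points the other way. Fairness, the standard regular property that CTL lacks, cannot be expressed with any guards at all [3, Lemma 4.3]. On finite words, arbitrary numerical predicates give first-order logic no regular language that regular numerical predicates do not [4]. This raises the following question.

> If a formula of Extended CTL defines a regular property, can its guards be made regular?

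We answer it for finite transition systems, the usual setting of model checking, and the answer is no. The culprit is the formula stating that some path is labelled $a\,b\,a\,b^2\,a\,b^3\cdots$. In a finite system such a path passes through $b$-cycles again and again. We use this to detect a greatest fixpoint, and arrange for the formula to verify that its detection is correct. The resulting property is regular, and it is expressible neither in CTL[REG] nor in the logic CTL[CFL,DCFL] for which [3] establishes polynomial-time model checking. Strengthening the base logic to ΔPDL$^?$[REG] does not remove the effect.

As corollaries, CTL[DCFL] is strictly weaker than CTL[CFL], and CTL[CFL] is not embeddable into ΔPDL$^?$[CFL]. These are the two comparisons left open in the conclusion of [3].

We then give two cases in which the answer is yes. The first consists of Boolean combinations of formulas whose non-regular guards occur only on positively occurring existential until operators. The second is a single release operator with regular arguments, provided that its guard is deterministic context-free or that infinite systems are admitted. We do not settle the question for unrestricted formulas over all systems.

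Sect. 2 fixes the logics and presents the guard, and Sect. 3 reviews earlier work. Sect. 4 constructs the new regular properties. Sect. 5 proves the elimination theorems, and Sect. 6 lists open problems.

## 2 Extended CTL and Regular Properties

A *system* $\mathcal T=(\mathcal S,\to,\ell)$ has transitions labelled by a finite set $\Sigma$ of actions and states labelled by sets of propositions. A path is *maximal* if it is infinite or ends in a state without successors. For language classes $\mathfrak A,\mathfrak B$, the formulas of CTL[$\mathfrak A,\mathfrak B$] are

$$\varphi ::= p\mid \neg\varphi\mid\varphi\vee\varphi\mid \mathtt E(\varphi\,\mathtt U^{L}\varphi)\mid \mathtt E(\varphi\,\mathtt R^{L'}\varphi)\qquad(L\in\mathfrak A,\ L'\in\mathfrak B).$$

A temporal formula holds at $s_0$ if it has a *witness*, that is, a maximal path $s_0\xrightarrow{x_1}s_1\xrightarrow{x_2}\cdots$ with the following property.

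- For $\mathtt E(\varphi\,\mathtt U^L\psi)$: there is an $n$ with $x_1\cdots x_n\in L$, $s_n\models\psi$, and $s_i\models\varphi$ for all $i<n$.
- For $\mathtt E(\varphi\,\mathtt R^L\psi)$: whenever $x_1\cdots x_n\in L$, either $s_n\models\psi$ or $s_i\models\varphi$ for some $i<n$.

We put $\mathtt{EF}^L\varphi=\mathtt E(\mathtt{tt}\,\mathtt U^L\varphi)$ and $\mathtt{EG}^L\varphi=\mathtt E(\mathtt{ff}\,\mathtt R^L\varphi)$, with duals $\mathtt{AG}^L$ and $\mathtt{AF}^L$. An omitted guard is $\Sigma^*$. Further, $\mathtt{EX}=\mathtt{EF}^{\Sigma}$, $\mathtt{EX}^w=\mathtt{EF}^{\{w\}}$ and $\mathtt{AX}^w=\neg\mathtt{EX}^w\neg$. The classes REG, DCFL, CFL and ALL consist of the regular, deterministic context-free, context-free and arbitrary languages. CTL[$\mathfrak A$] abbreviates CTL[$\mathfrak A,\mathfrak A$].

The logic ΔPDL$^?$[CFL] has propositions, Boolean connectives and formulas $\Delta K$. Here $K$ is an ω-language, accepted by a Büchi pushdown automaton, over $\Sigma$ and finitely many tests $\psi?$. A test acts as a loop at every state satisfying $\psi$, and $\Delta K$ holds if some infinite path has its label in $K$. The usual diamond $\langle L\rangle\psi$ is $\Delta(L\cdot(\psi?)^\omega)$. In ΔPDL$^?$[REG], the language $K$ must be ω-regular.

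A property is *regular* if it is definable in $\mathcal L_\mu$. Both CTL[REG] and ΔPDL$^?$[REG] define regular properties only. We write $\varphi\equiv_{\rm fin}\psi$ if the two formulas agree at all states of all finite systems. Between regular properties this is ordinary equivalence, by the finite model property of $\mathcal L_\mu$.

*Example.* Let $\Sigma=\{a,b,c\}$ and $\beta=a\,b\,a\,b^2\,a\,b^3\cdots$. The language

$$G=\Sigma^*c\ \cup\ \{b,aa,abb\}\ \cup\ \Sigma^*\{ab^nab^ma\mid m\le n\}\ \cup\ \Sigma^*\{ab^nab^{n+2}\mid n\ge0\}$$

is accepted by a nondeterministic one-counter automaton. It lists the ways of deviating from $\beta$: a finite word has no prefix in $G$ iff it is a prefix of $\beta$. Hence

$$\gamma:=\mathtt{EG}^G\,\mathtt{ff}$$

says that some maximal path is labelled by $\beta$ or by a prefix of $\beta$. Compare this with the regular property

$$\mathsf{core}:=\nu Z.\ \langle a\rangle Z\wedge\langle b\rangle Z .$$

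From a state satisfying $\mathsf{core}$ one can follow every word of $\{a,b\}^\omega$. So $\mathsf{core}$ implies $\gamma$.

## 3 Related Work

Earlier comparisons between classes of guards use non-regular properties as witnesses. This is how [3] separates the regular, visibly pushdown and deterministic context-free versions of CTL. Latte [14] separates the $\mathtt{EF}$-fragments of CTL[DCFL] and CTL[CFL] by means of palindromes, and records that the separation of the full logics is unknown. Further comparisons concern extensions of CTL$^*$ [9, 15] and non-regular fixpoint logics [1]. The undecidability of CTL[CFL] model checking [3] offers another route to separations. It cannot give a regular witness, because regular properties of finite systems are decidable.

Our question is the branching-time counterpart of the one answered for words by Barrington, Compton, Straubing and Thérien [4]. The nearest result on trees that we know is by Hahn, Krebs and Straubing [10]. They show that regular languages of finite forests which satisfy a twice-iterated distributive law are definable in PDL.

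Several ingredients are borrowed. The guard $G$ is a variant of the Goldstine language, see [2], and a similar pattern of growing blocks occurs in [3, Lemma 6.8]. That unbounded delays in a finite system can be pumped into infinite ones is familiar from prompt temporal logic [12]. Computing a value by a shortcut and then checking it locally goes back at least to Potthoff [17]. Layered systems as a tool for inexpressibility appear in [6] and [3, Lemma 4.3].

## 4 Expressivity on Finite Systems

Throughout this section $\Sigma=\{a,b,c\}$.

**Theorem 4.1.** *There are $\rho_1\in\mathcal L_\mu$ and $\varphi_1\in$ CTL[REG,CFL], whose only non-regular guard is $G$, such that $\varphi_1\equiv_{\rm fin}\rho_1$. No formula of CTL[ALL,DCFL] is equivalent to $\rho_1$ on finite systems.*

**Theorem 4.2.** *There are $\rho_2\in\mathcal L_\mu$ and a formula $\varphi_2$, built from $\gamma$ with the operators of ΔPDL$^?$[REG], such that $\varphi_2\equiv_{\rm fin}\rho_2$. No formula of ΔPDL$^?$[CFL] is equivalent to $\rho_2$ on finite systems.*

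The two proofs run in parallel. The first two lemmas below give the equivalences, and the next three give the lower bounds.

### 4.1 The Formulas

Let $Z$ be a proposition, and put $M:=\mathtt{EX}^{cc}Z$ and $Y:=\mathtt{EF}^{b^*a}\mathtt{tt}$. One should think of $M$ as a mark which can be read only by evaluating $Z$ elsewhere. Define

$$D_1(Z):=\mathtt{AG}^{\{a,b\}^*}\big(\mathtt{EX}\,\mathtt{tt}\ \wedge\ \mathtt{AX}^b\neg M\ \wedge\ \mathtt{AF}(M\vee\neg Y)\big).$$

Let $D_2(Z)$ be the conjunction of $\mathtt{AG}^{\{a,b\}^*}\mathtt{EX}\,\mathtt{tt}$ with the following statement: on every infinite path labelled over $\{a,b\}$, either $a$ occurs infinitely often or $M$ holds infinitely often, but not both. The violating paths form an ω-regular subset of $(\{M?,(\neg M)?\}\{a,b\})^\omega$, so $D_2$ can be written in ΔPDL$^?$[REG].

**Lemma 4.3.** *On finite systems, each of $D_1(Z)$ and $D_2(Z)$ implies $\neg\gamma$, whatever the interpretation of $Z$.*

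*Proof.* Suppose that $\gamma$ holds as well. Both formulas exclude dead ends along $\{a,b\}$-paths, so there is an infinite path $\pi$ labelled $\beta$. Every sufficiently long block of $b$'s on $\pi$ repeats a state and thus contains a $b$-cycle.

Under $D_1$, no state of such a cycle satisfies $M$, since each is entered by a $b$-transition. All of them satisfy $Y$, since the block is followed by $a$. Staying on the cycle for ever violates $\mathtt{AF}(M\vee\neg Y)$.

Under $D_2$, the formula $M$ holds only finitely often on $\pi$. So one of these cycles avoids $M$. The path that goes to this cycle and stays there sees both $a$ and $M$ finitely often, which contradicts $D_2$. □

For $j\in\{1,2\}$ let

$$\begin{aligned}
\rho_j&:=\mathsf{core}\wedge\mathtt{AG}\big(\mathsf{core}\vee D_j(\mathsf{core})\big),\\
\sigma_j&:=\neg\mathsf{core}\wedge\mathtt{AG}\big(\mathsf{core}\vee D_j(\mathsf{core})\big),\\
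\varphi_j&:=\gamma\wedge\mathtt{AG}\big((\gamma\vee D_j(\gamma))\wedge(\gamma\to\mathtt{EX}^a\gamma\wedge\mathtt{EX}^b\gamma)\big).
\end{aligned}$$

The properties $\rho_j$ and $\sigma_j$ are regular and exclude each other. The formulas $\varphi_j$ have the form required by the theorems.

**Lemma 4.4.** $\varphi_j\equiv_{\rm fin}\rho_j$.

*Proof.* Let $s$ be a state of a finite system. If $\gamma$ and $\mathsf{core}$ coincide on the states reachable from $s$, then $\varphi_j$ and $\rho_j$ agree at $s$. It therefore suffices to derive this coincidence from either formula. As $\mathsf{core}$ implies $\gamma$, only the converse implication needs an argument.

If $s\models\rho_j$, then a reachable state outside $\mathsf{core}$ satisfies $D_j(\mathsf{core})$, and hence $\neg\gamma$ by Lemma 4.3.

If $s\models\varphi_j$, then every reachable $\gamma$-state has an $a$-successor and a $b$-successor satisfying $\gamma$. So all reachable $\gamma$-states belong to the greatest fixpoint $\mathsf{core}$. □

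### 4.2 The Lower Bounds

We describe a step which turns states $t^+\models\rho_j$ and $t^-\models\sigma_j$ of finite systems into a new such pair that is harder to tell apart. No proposition holds anywhere. The step depends on a finite set $V\subseteq\{a,b\}^+$ with $a\in V$.

Take the disjoint union of the two given systems. Add states $m^+$ and $m^-$ whose only transitions are $m^+\xrightarrow{c}t^+$ and $m^-\xrightarrow{c}t^-$. For each $i\in\mathbb N$ add a *layer* $i$ consisting of

- a *kernel state* $k_i$ with an $a$-loop and a $b$-loop,
- a *hub* $h_i$, and
- for each $v\in V$, a simple cycle of $|v|$ new states, labelled $v$.

Hubs and cycle states are called *ordinary*. Some cycle states will be *marked*, and all other layer states are *unmarked*. Marked states get a $c$-transition to $m^+$, and unmarked states get one to $m^-$. The remaining details depend on $j$.

**For $j=1$**, every $v\in V$ is required to contain $a$. A cycle state is marked iff the cycle transition entering it is labelled $a$. Every state of layer $i$ gets an $a$-transition to each ordinary state of each lower layer, and a $b$-transition to the unmarked ones among them. It also gets a $b$-transition to an extra state $z$, whose only transition is a $b$-loop.

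**For $j=2$**, a cycle state is marked iff the label of its cycle is in $b^+$. Every state of layer $i$ gets an $a$-transition and a $b$-transition to each ordinary state of each lower layer.

In both cases only finitely many states are reachable from any given state. Moreover, from a state in layer $i$ one can read any $u\in\{a,b\}^*$ with $|u|\le i$ along hubs, descending one layer per letter.

**Lemma 4.5.** *For all $i$ we have $k_i\models\rho_j$ and $h_i\models\sigma_j$.*

*Proof.* Interpret $Z$ as $\mathsf{core}$. Then a layer state satisfies $M$ iff it is marked. Kernel states satisfy $\mathsf{core}$. We check that all other new states satisfy $D_j$. For $m^+$, $m^-$ and $z$ this is immediate from the definitions. No new state is a dead end, and an infinite path through ordinary states eventually stays on one cycle.

Let $j=1$. No $b$-transition enters a marked state. A maximal path from an ordinary state either reaches one of $m^+,m^-,z$, where $Y$ fails, or ends up on a cycle, which contains a marked state. So ordinary states satisfy $D_1$.

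Let $j=2$. Each cycle has an $a$-transition or marked states, but not both. So ordinary states satisfy $D_2$.

By Lemma 4.3, $h_i$ violates $\gamma$ and therefore $\mathsf{core}$. The states reachable from $t^+$ and $t^-$ satisfy $\mathsf{core}\vee D_j(\mathsf{core})$ by assumption. □

**Lemma 4.6.** *For every finite set $\Gamma$ of CTL[ALL,DCFL] formulas there are two states of finite systems which satisfy $\rho_1$ and $\sigma_1$ respectively and agree on $\Gamma$.*

*Proof.* We assume that $\Gamma$ is closed under subformulas, and use induction on the maximal nesting depth $d$ of temporal operators in $\Gamma$. For $d=0$, take one state with an $a$-loop and a $b$-loop, and one state with only a $c$-loop.

Let $d>0$, and let $\Gamma_0$ consist of the formulas in $\Gamma$ of depth less than $d$.

*Choice of $t^+$ and $t^-$.* For a temporal formula $\chi$ with outermost guard $L$, let $\chi_w$ result from replacing this guard by $w^{-1}L$. DCFL is closed under such quotients. Let $\Gamma_1$ be $\Gamma_0$ together with the formulas $\chi_c$ for temporal $\chi\in\Gamma_0$, and let $\Gamma_2$ also contain the formulas $\chi_{cc}$. The induction hypothesis provides $t^+\models\rho_1$ and $t^-\models\sigma_1$ that agree on $\Gamma_2$.

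The following is immediate from the semantics.

> (∗) Let $\chi$ be temporal with arguments $\varphi,\psi$. Whether $\chi$ has a witness beginning with a given transition $s\xrightarrow{c}t$ depends only on the truth values of $\varphi$ and $\psi$ at $s$ and of $\chi_c$ at $t$.

By (∗) and structural induction, $m^+$ and $m^-$ agree on $\Gamma_1$.

*Choice of $V$.* Consider a release guard $L$ in $\Gamma$ such that some word of $\{a,b\}^\omega$ has no prefix in $L$. The language $\{a,b\}^*\setminus L\Sigma^*$ is infinite and prefix-closed. It is context-free, because DCFL is closed under right concatenation with regular languages and under complement [8]. By the pumping lemma it contains all prefixes of some word $\alpha_L=uv^\omega$. Replacing $u$ by $uv$, we may assume that $u$ ends with the last letter of $v$. Let $V$ consist of $a$ and all the periods $v$ so obtained that contain $a$.

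Perform the construction with these data. Every state in a sufficiently high layer starts a path labelled $\alpha_L$. Indeed, we read all but the last letter of $u$ along hubs. With the last letter we enter the cycle for $v$ if $v$ contains $a$, and the state $z$ otherwise.

*Claim.* For each $\chi\in\Gamma$ there is a layer from which on $\chi$ has the same truth value at all unmarked states. If $\chi\in\Gamma_0$, it has this value at the marked states too.

We prove the claim by structural induction. Propositions and Boolean connectives are trivial. Let $\chi$ be temporal with guard $L$ and arguments $\varphi,\psi$. These arguments belong to $\Gamma_0$, so both are constant from some layer on. Call the states from this layer on *high*. Call a high state *relevant* if it is unmarked or $\chi\in\Gamma_0$.

If $\chi$ holds at no relevant state, we are done. Otherwise let $\pi$ be a witness from a relevant state $s$. We show that $\chi$ holds at every relevant $s'$ in a sufficiently high layer.

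**Suppose that $\pi$ does not stay in a kernel state for ever.** Then $\pi$ begins with $s\xrightarrow{w}s\xrightarrow{x}t$, where $w$ is read on the loops of a kernel state and the $x$-transition is not such a loop. If $s$ is ordinary then $w=\varepsilon$. From $s'$, read $w$ along hubs to reach a state $s''$ in a layer above that of $s$.

If $x\in\{a,b\}$, then $t$ is $z$ or an ordinary state in a layer below $s''$, and $t$ is not marked if $x=b$. Hence $s''\xrightarrow{x}t$. The same holds if $x=c$ and $s,s''$ are both marked or both unmarked. Continuing from $t$ as $\pi$ does gives a path with the same label as $\pi$ and the same values of $\varphi$ and $\psi$ at every position. So it is a witness.

In the remaining case $x=c$ and exactly one of $s,s''$ is marked. Kernel states and hubs are unmarked, so $w=\varepsilon$ and $s''=s'$. Since $s$ and $s'$ are relevant, $\chi\in\Gamma_0$. Thus $m^+$ and $m^-$ agree on $\chi_c$, and (∗) gives $s'\models\chi$.

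**Suppose that $\pi$ stays in the kernel state $s$ for ever.** If $\chi$ is an until formula, or a release formula with $\varphi$ true at high states, then some finite prefix already makes $\pi$ a witness. Let $\pi$ take the $c$-transition after this prefix, and the previous case applies.

Otherwise $\chi$ is a release formula and $\varphi$ is false at high states. If $\psi$ is true at high states, we obtain a witness by moving from $s'$ to a high cycle labelled $a$ and staying there. If $\psi$ is false at high states, the label of $\pi$ has no prefix in $L$. Then $\alpha_L$ is defined, and the path from $s'$ labelled $\alpha_L$ is a witness.

This proves the claim. For large $i$, the states $k_i$ and $h_i$ therefore agree on $\Gamma$, and Lemma 4.5 completes the induction. □

**Lemma 4.7.** *For every finite set $\Gamma$ of ΔPDL$^?$[CFL] formulas there are two states of finite systems which satisfy $\rho_2$ and $\sigma_2$ respectively and agree on $\Gamma$.*

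*Proof.* We repeat the previous proof with the construction for $j=2$. Depth now refers to the nesting of $\Delta$, and the tests of $K$ play the role of the arguments of $\chi=\Delta K$. We use that ω-context-free languages are closed under intersection with ω-regular languages and under left quotients by regular languages, and that each non-empty one contains an ultimately periodic word [5]. Three points change.

First, for a set $\Theta$ of tests of $K$, put $\chi_\Theta:=\Delta\big((\Theta^*c)^{-1}K\big)$. Define $\Gamma_1$ and $\Gamma_2$ using all formulas $\chi_\Theta$ and $(\chi_\Theta)_{\Theta'}$. Let $\Theta$ be the set of tests of $K$ true at $s$. There is a witness whose first action is $s\xrightarrow{c}t$ iff $t\models\chi_\Theta$. There is a witness from $s$ without any action iff $K\cap\Theta^\omega\neq\emptyset$. These two facts replace (∗).

Second, consider each $\Delta K\in\Gamma$ and each $\Theta$ such that $K$ contains a word over $\{a,b\}\cup\Theta$ with infinitely many actions. Choose an ultimately periodic such word. Deleting its tests leaves a word $uv^\omega$, and we put $v$ into $V$.

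Third, consider the claim. A witness that takes some transition other than a kernel loop is treated as in the first case above, with its tests kept in place. Any other witness stays at $s$ and uses only tests from the set $\Theta$ of those true at high states. If it has finitely many actions, we read them from $s'$ along high hubs. If it has infinitely many, we follow instead the word chosen for $K$ and $\Theta$, along high hubs and then a high cycle labelled $v$. All tests on the way succeed. □

Theorems 4.1 and 4.2 follow from Lemmas 4.4, 4.6 and 4.7.

**Corollary 4.8.** *CTL[DCFL] is strictly less expressive than CTL[CFL], and CTL[CFL] is not embeddable into ΔPDL$^?$[CFL]. Both statements hold on finite systems as well as on all systems.*

*Proof.* The first statement is witnessed by $\varphi_1$. If $\gamma$ were expressible in ΔPDL$^?$[CFL] on finite systems, then so would be $\varphi_2$, contrary to Thm. 4.2. Inexpressibility on finite systems implies inexpressibility on all systems. □

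Together with the inexpressibility of fairness [3], this makes CTL[CFL] and ΔPDL$^?$[CFL] incomparable.

The restriction to finite systems in the equivalence of Thm. 4.1 is essential.

**Proposition 4.9.** *No formula of CTL[ALL] is equivalent to $\rho_1$ on all systems.*

*Proof.* Follow the proof of Lemma 4.6, allowing infinite systems. Let $\alpha_L=y_1y_2\cdots\in\{a,b\}^\omega$ be any word without a prefix in $L$. If it ends in $b^\omega$, it is handled by $z$ as before. Otherwise add to each layer an infinite ray $r_1\xrightarrow{y_2}r_2\xrightarrow{y_3}\cdots$ of ordinary states, with $r_n$ marked iff $y_n=a$. Every state of a higher layer then starts a path labelled $\alpha_L$.

Each ray has infinitely many marked states, so ordinary states still satisfy $D_1$. Finiteness was used only to conclude that $D_1$ excludes $\mathsf{core}$, and this is true on all systems. A state in $\mathsf{core}$ starts an infinite $b$-path within $\mathsf{core}$. Under $D_1$, this path satisfies $Y\wedge\neg M$ from its second state on, which violates $\mathtt{AF}(M\vee\neg Y)$. □

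## 5 Eliminating Non-Regular Guards

A formula $\varphi$ *lies between* $\rho$ and $\rho'$ on a class of systems if $\rho\to\varphi$ and $\varphi\to\rho'$ are valid on that class. Defining $\rho$ is the special case $\rho=\rho'$. By Lemmas 4.3 and 4.6, $\gamma$ lies between $\rho_1$ and $\neg\sigma_1$ on finite systems, whereas no CTL[REG] formula does.

The table shows exactly when this can happen. It concerns a single temporal operator with arguments in CTL[REG] that lies between two regular properties, and states whether some CTL[REG] formula always lies between them too.

| | until, ALL | release, DCFL | release, CFL or ALL |
|---|---|---|---|
| all systems | yes | yes | yes |
| finite systems | yes | yes | **no** |

We use the following standard consequence of the automaton normal form for $\mathcal L_\mu$ [11] and the positional determinacy of parity games [7].

**Theorem 5.1.** *Let $\theta\in\mathcal L_\mu$ use propositions from a finite set $P$. There are a finite set $Q$, an element $q_0\in Q$, priorities $\Omega:Q\to\mathbb N$ and sets $\delta(q)\subseteq 2^P\times2^{\Sigma\times Q}$ with the following properties. Call $\lambda:\mathcal S\to Q$ a* run *on a system if*

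$$\big(\ell(s)\cap P,\ \{(x,\lambda(t))\mid s\xrightarrow{x}t\}\big)\in\delta(\lambda(s))\quad\text{for all }s,$$

*and the highest priority seen infinitely often on any infinite path is even.*

1. *A state $s$ satisfies $\theta$ iff it is bisimilar to a state with value $q_0$ in a run on some system. That system can be chosen finite if the system of $s$ is finite.*
2. *If $q$ occurs in some run, then it occurs in a run on a finite system.*

### 5.1 Until

Call a CTL[ALL,REG] formula *positive* if every subformula with a non-regular outermost guard occurs under an even number of negations. Such subformulas may be nested arbitrarily.

**Theorem 5.2.** *If a Boolean combination of positive formulas lies between $\rho,\rho'\in\mathcal L_\mu$ on finite systems, then some CTL[REG] formula lies between $\rho$ and $\rho'$ on all systems.*

For $N\ge1$, write $w\approx_Nw'$ if $w$ and $w'$ connect the same pairs of vertices in every $\Sigma$-labelled graph with at most $N$ vertices. This is a congruence of finite index, and $\varepsilon$ is alone in its class. Let $[L]_N$ be the union of the classes that meet $L$. It is a regular superset of $L$.

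Let $\psi^N$ result from $\psi$ by replacing each non-regular guard $L$ with $[L]_N$. For positive $\psi$ and $N\le N'$, the implications $\psi\to\psi^{N'}\to\psi^N$ are valid.

**Lemma 5.3.** *Let $\psi_1,\dots,\psi_r$ be positive and let $R\subseteq\mathcal L_\mu$ be finite. For all sufficiently large $N$ the following holds. For every state $s$ of a finite system there is a state $s'$ of a finite system that agrees with $s$ on $R$ and satisfies each $\psi_i$ for which $s\models\psi_i^N$.*

*Proof.* For every subformula $\chi=\mathtt E(\eta\,\mathtt U^L\zeta)$ with non-regular $L$, take fresh propositions $e_\chi,f_\chi,g_\chi$. Make them true where $\chi^N,\eta^N,\zeta^N$ hold, respectively. Let $\psi^\flat$ result from $\psi$ by replacing each outermost such $\chi$ with $e_\chi$. Then $s$ satisfies the conjunction $\theta$ of

- the members of $R$ true at $s$ and the negations of the others,
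- the formulas $\psi_i^\flat$ for which $s\models\psi_i^N$, and
- the formulas $\mathtt{AG}\big((f_\chi\to\eta^\flat)\wedge(g_\chi\to\zeta^\flat)\big)$.

The formula $\theta$ is regular and comes from a finite set that depends on neither $s$ nor $N$. Let $N$ exceed $|Q|\cdot|\Omega(Q)|$ for all formulas in this set.

By Thm. 5.1 we may assume that the system $\mathcal T$ of $s$ carries a run $\lambda$ with $\lambda(s)=q_0$. Call a finite path a *$\chi$-path* if $g_\chi$ holds at its last state and $f_\chi$ at all others. Every $e_\chi$-state starts a $\chi$-path with label in $[L]_N$.

We extend $\mathcal T$ and $\lambda$ to a finite system with a run in which every $e_\chi$-state starts a $\chi$-path with label in $L$. This suffices: $\theta$ still holds at $s$, and by positivity and induction from the inside out, $e_\chi$ implies $\chi$ at all reachable states. Hence $\psi_i^\flat$ implies $\psi_i$.

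*Construction.* For each $\chi$ and each $e_\chi$-state $s_0$ of $\mathcal T$, choose a $\chi$-path $s_0\xrightarrow{x_1}\cdots\xrightarrow{x_n}s_n$ with label in $[L]_N$. If $n=0$ then $\varepsilon\in L$ and there is nothing to do. Otherwise let $\tau(0)$ be a special vertex, and for $j\ge1$ let

$$\tau(j)=\Big(\lambda(s_j),\ \max_{1\le i\le j}\Omega(\lambda(s_i))\Big).$$

The graph with edges $\tau(j)\xrightarrow{x_{j+1}}\tau(j+1)$ has at most $N$ vertices. So some word $y_1\cdots y_m\in L$ leads from $\tau(0)$ to $\tau(n)$ in it. This gives indices $j_0=0$, $\ j_1,\dots,j_{m-1}\in\{1,\dots,n-1\}$ and $j_m=n$ such that

$$y_{i+1}=x_{j_i+1}\quad\text{and}\quad\tau(j_{i+1})=\tau(j_i+1)\qquad\text{for }i<m.\tag{1}$$

Add a *chain* $t_0\xrightarrow{y_1}\cdots\xrightarrow{y_m}t_m$ with $t_0=s_0$ and $t_m=s_n$. Its inner states $t_i$ are fresh *copies* of the states $s_{j_i}$, with the same propositions and the same value of $\lambda$.

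After all chains have been added, give each copy, in addition, all outgoing transitions that its original now has. Every $e_\chi$-state, whether original or copy, now starts a $\chi$-path with label in $L$.

*The extension is a run.* By (1), the transition from $t_i$ to $t_{i+1}$ has the same action and target value as the one from $s_{j_i}$ to $s_{j_i+1}$. So the local condition is preserved.

An infinite path in the new system has a suffix that splits into pieces of two kinds: old transitions, and initial parts $t_0\cdots t_i$ of chains. In both kinds the first state may be replaced by a copy. Replace each piece of the first kind by the transition of $\mathcal T$ itself, and each piece of the second kind by $s_0\cdots s_{j_i}$. This gives an infinite path of $\mathcal T$.

By (1) and induction on $i$, the highest priority among $t_1,\dots,t_i$ is the second component of $\tau(j_i)$. This is the highest priority among $s_1,\dots,s_{j_i}$. So the two infinite paths have the same highest recurring priority, which is even. □

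*Proof (of Thm. 5.2).* Let $\varphi$ be a Boolean combination of the positive formulas $\psi_1,\dots,\psi_r$. Put $N_1=1$. Choose $N_{n+1}\ge N_n$ by Lemma 5.3 for $R=\{\rho,\rho',\psi_1^{N_n},\dots,\psi_r^{N_n}\}$.

Fix a state $s$ of a finite system. Call $n\in\{1,\dots,2r+1\}$ *stable* if $\psi_i^{N_n}$ and $\psi_i^{N_{n+1}}$ agree at $s$ for all $i$. The truth value of $\psi_i^{N_n}$ changes at most once as $n$ grows. So at least $r+1$ indices are stable.

For stable $n$, let $s'$ be given by the lemma. If $s\models\psi_i^{N_n}$, then $s\models\psi_i^{N_{n+1}}$ and so $s'\models\psi_i$. Conversely, if $s'\models\psi_i$, then $\psi_i^{N_n}$ holds at $s'$ and hence at $s$. Thus $s\models\varphi^{N_n}$ iff $s'\models\varphi$. As $s$ and $s'$ agree on $\rho$ and $\rho'$, both $\rho\to\varphi^{N_n}$ and $\varphi^{N_n}\to\rho'$ hold at $s$.

Consequently, the CTL[REG] formula stating that at least $r+1$ of $\varphi^{N_1},\dots,\varphi^{N_{2r+1}}$ are true lies between $\rho$ and $\rho'$ on finite systems. By the finite model property it does so on all systems. □

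### 5.2 Release

**Theorem 5.4.** *Let $\eta,\zeta\in$ CTL[REG] and $\rho,\rho'\in\mathcal L_\mu$. Suppose that $\mathtt E(\eta\,\mathtt R^L\zeta)$ lies between $\rho$ and $\rho'$*

1. *on all systems, with $L$ arbitrary, or*
2. *on finite systems, with $L\in$ DCFL.*

*Then there is a regular $L'$ such that $\mathtt E(\eta\,\mathtt R^{L'}\zeta)$ lies between $\rho$ and $\rho'$ on all systems.*

*Proof.* Take fresh propositions $f,g$. Let $\theta_1$ and $\theta_2$ be the conjunctions of $\mathtt{AG}((f\leftrightarrow\eta)\wedge(g\leftrightarrow\zeta))$ with $\rho$ and with $\neg\rho'$, respectively. A *counterexample* for a language $H$ is a model of $\theta_1\wedge\neg\mathtt E(f\,\mathtt R^Hg)$ or of $\theta_2\wedge\mathtt E(f\,\mathtt R^Hg)$. We need a regular language without counterexamples.

A counterexample can be taken to be a tree with a run for $\theta_1$ or $\theta_2$. At each node, keep only one child for each pair in $\Sigma\times Q$ that occurs among its children, and retain a witness if there is one. This preserves the run and creates no new maximal paths. So it suffices to consider subtrees of $(\Sigma\times Q)^*$.

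*Part 1.* Label each node of $(\Sigma\times Q)^*$ by whether its projection to $\Sigma^*$ belongs to $H$. The existence of a counterexample is a monadic second-order property of this labelled tree. It is therefore recognised by a parity tree automaton.

As in [13], redirect every copy of the automaton that is sent in direction $(x,q)$ to direction $x$. This gives an alternating parity automaton over the tree $\Sigma^*$ which accepts exactly the languages that have a counterexample. So the languages without counterexamples form a regular set of trees [16]. This set contains $L$. By Rabin's basis theorem [18] it contains a regular tree, that is, a regular language.

*Part 2.* By Part 1 it suffices to turn a counterexample tree for $L$ into a finite counterexample.

If the tree satisfies $\theta_1$, then every maximal path violates the release condition on a finite prefix. By König's lemma this happens within some depth $n$. If the tree satisfies $\theta_2$ and has a witness that is finite or visits $f$, then again the nodes up to some depth $n$ determine the truth of the release formula. In both cases, use Thm. 5.1(2) to replace the subtrees at depth $n+1$ by finite systems with runs that start with the same values.

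Otherwise there is an infinite witness on which $g$ holds after every prefix in $L$. Encode it as $d_0x_1d_1x_2\cdots$, where the $x_j$ are its actions and $d_j$ consists of the run value $q_j$ and the element of $\delta(q_j)$ used at position $j$. This word has the following properties.

- It starts with the initial value and satisfies the parity condition.
- Each pair $(x_{j+1},q_{j+1})$ occurs in the successor set of $d_j$.
- All values in these successor sets occur in some run.
- The proposition $g$ occurs in $d_j$ whenever $x_1\cdots x_j\in L$.

The first three conditions are ω-regular. The last can be checked by a pushdown automaton, because $L$ is deterministic. So some ultimately periodic word satisfies all four [5]. Fold this word into a lasso. For every pair in a successor set, attach a finite system provided by Thm. 5.1(2). The result is a finite counterexample. □

## 6 Conclusion and Further Work

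On finite systems, non-regular guards enlarge the regular part of Extended CTL. One context-free guard on the release operator defines a regular property which no choice of until guards and deterministic context-free release guards can define. For a single operator with regular arguments, the advantage over CTL[REG] appears at the step from deterministic to nondeterministic context-free release guards. This is also the step at which finite-state model checking becomes undecidable [3].

Two versions of our question remain open. The first asks whether a CTL[ALL] formula that is equivalent to an $\mathcal L_\mu$ formula on *all* systems is always expressible in CTL[REG]. The second asks the same for the polynomial-time logic CTL[CFL,DCFL] on finite systems. By Sect. 5, a counterexample to either can be neither a Boolean combination of positive formulas nor a single operator with regular arguments.
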